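# Local Nestedness and the Limits of Model Selection in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An offline reinforcement learning (RL) algorithm receives several value function classes, one of which is Bellman complete. When can it match the regret of an oracle that knows which one? This is known to be possible for a nested sequence of classes, and impossible for one specially constructed pair. We determine the exact boundary for linear classes and state abstractions. The condition is *local nestedness*: the classes must be ordered by inclusion, but the order may change from one region of the state-action space to another. For every locally nested family, linear or not, we give an algorithm that attains the oracle's rate up to logarithmic factors, even among exponentially many incomparable classes. Conversely, *every* pair of linear classes that violates the condition forces regret bounded away from zero at all sample sizes, with horizon two and concentrability four. For state abstractions, the same boundary separates polynomial from superpolynomial sample complexity when the data are complete trajectories of a known policy.

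## 1 Introduction

In supervised learning, a validation set can choose among arbitrary model classes. Offline RL has no general tool of this kind. Value-based methods rely on *completeness*, the closure of a class under the Bellman operator (Chen and Jiang, 2019). Enlarging a class can destroy this property, so the union of the candidates cannot serve as a referee (Jiang and Xie, 2025).

Lee et al. (2022) showed that a nested sequence $\mathcal F_1\subseteq\dots\subseteq\mathcal F_M$ avoids this difficulty. Their algorithm, ModBE, competes with the smallest complete class at the optimal rate. They also observed that the lower bound of Foster et al. (2022) supplies two non-nested singleton classes between which selection is impossible.

Most model searches fall between these two results. A practitioner may refine a discretization in some regions, give each action its own model size, or compare two sets of features. None of these produces a chain, and one counterexample does not say which of them can succeed. We therefore ask: *which families of classes admit an oracle inequality?*

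### 1.1 Contributions

**Theoretical Guarantees.** Two classes are locally nested if the state-action space can be cut into two regions with the following properties. Each class models the regions independently, the first class is the smaller on one region, and the second is the smaller on the other.

**Theorem 1** (informal version of Theorems 2 and 4). *For every family of linear classes containing the constants, exactly one of the following holds.*

1. *Every pair is locally nested. Then one algorithm has regret $\tilde O(\sqrt{d_*/n})$, where $d_*$ is the smallest dimension of a complete class.*
2. *Some pair is not locally nested. Then the worst-case regret of every algorithm stays bounded away from zero as $n\to\infty$.*

Here $\tilde O$ hides the horizon, concentrability and logarithms. No intermediate rate occurs: adaptation costs either logarithmic factors or consistency.

The positive half holds for general function classes. It extends both oracle inequalities that Lee et al. (2022) prove for fitted Q-iteration (FQI), including the one for misspecified classes. For all prunings of a tree of models, the algorithm needs one regression per node and step.

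The negative half applies to whichever pair the user proposes. It shows, for example, that continuous features on a connected domain permit selection only when the classes form a chain. For state abstractions, Theorem 5 shows that the obstruction survives trajectory data.

**Technical Highlights.** Without a chain there need not be a smallest plausible class. Our algorithm, Meet-FQI, fits within the *intersection* of all classes that survive local one-sided tests. Each survivor may underfit in a different place, so these errors could accumulate. A random-order argument and Shearer's entropy inequality show that the total is only a logarithmic factor larger than the tolerance for a single class.

For the converse, we prove that any pair that is not locally nested has a finite design which determines each class but not their sum. Every such design yields two indistinguishable MDPs.

### 1.2 Additional Closely Related Work

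Jiang et al. (2015) select between nested abstractions, and Lee et al. (2021) study linear contextual bandits. Methods for arbitrary candidates need further assumptions. BVFT uses stronger coverage (Xie and Jiang, 2021). Recent tournaments for policy evaluation use matrix conditioning, coercivity or occupancy-ratio models (Liu et al., 2025; van der Laan et al., 2026). Modi et al. (2020) give an online lower bound for a particular large set of abstractions. These works do not classify families.

We borrow several ideas.

- The one-sided test is from Lee et al. (2022). Local selection rules go back to Lepski et al. (1997), tree pruning to Breiman et al. (1984), and tree representations in RL to work such as McCallum (1996).
- Penalized least squares is standard (Barron et al., 1999).
- The random-order argument was suggested by Cohen (1997), and the proof of Lemma 7 by Tutte's (1958) path theorem for matroids.
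- The lower bounds use the planted states and over-coverage of Foster et al. (2022). For trajectories, they also use the repeated resampling of Jia et al. (2024), whose result concerns policy evaluation under realizability.

## 2 Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$. The letter $c$ denotes an absolute constant that may change between occurrences. The restriction of a class $F$ to a set $R$ is $F|_R$.

An MDP has horizon $H$, countable state layers $\mathcal X_1,\dots,\mathcal X_H$, a finite action set $\mathcal A$, deterministic rewards in $[0,1]$, and an initial distribution $\rho$. The rewards, transitions and $\rho$ are unknown. A policy $\pi$ has value $v(\pi)$ and state-action distributions $P_h^\pi$. Its regret is $\mathrm{Reg}(\pi)=v(\pi^*)-v(\pi)$. With $f(x)=\max_a f(x,a)$, the Bellman operator is
$$T_hf(x,a)=r(x,a)+\mathbb E[f(x')\mid x,a].$$

A model class is a sequence $\mathcal F=(F_h)_{h\in[H]}$ of sets of functions $\mathcal X_h\times\mathcal A\to[0,H-h+1]$, with $F_{H+1}=\{0\}$. We assume that $F_1,\dots,F_H$ contain the constants $0$ and $1$, and that least-squares minima are attained.

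We measure size by pseudodimension, the VC dimension of the sets $\{(z,t):f(z)\ge t\}$. It is at most $\log_2|F|$ for a finite class, and at most $d$ for a subset of a $d$-dimensional vector space.

### 2.1 Offline Reinforcement Learning

We use the data model of Lee et al. (2022). The datasets $D_1,\dots,D_H$ are independent, and $D_h$ consists of $n$ i.i.d. transitions $(x,a,r,x')$ with $(x,a)\sim\mu_h$. The concentrability coefficient
$$\mathcal C(\mu)=\sup_{h,\pi,x,a}P_h^\pi(x,a)/\mu_h(x,a)$$
is finite and unknown.

**Lemma 1** (cf. Duan et al., 2021). *If $\hat\pi$ is greedy for $f_1,\dots,f_H$ and $f_{H+1}=0$, then*
$$\mathrm{Reg}(\hat\pi)\le 2\Big(\mathcal C(\mu)H\sum_h\|f_h-T_hf_{h+1}\|_{\mu_h}^2\Big)^{1/2}.$$

*Proof.* Put $e_h=f_h-T_hf_{h+1}$. Telescoping gives $v(\pi^*)-\mathbb E_\rho f_1(x)\le-\sum_h\mathbb E_{\pi^*}e_h$ and $\mathbb E_\rho f_1(x)-v(\hat\pi)=\sum_h\mathbb E_{\hat\pi}e_h$. Add these, and apply Cauchy–Schwarz and concentrability. ∎

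The version quoted by Lee et al. (2022) omits the factor $H$ under the root. Once it is restored, their bounds and ours have the same power of $H$.

## 3 Model Selection Objectives

### 3.1 The Model Selection Problem

A class $\mathcal F$ is *complete* if, for all $h$ and $g\in F_{h+1}$, some $f\in F_h$ equals $T_hg$ $\mu_h$-almost everywhere. The learner receives classes $\mathcal F_k=(F_{k,h})_h$ for $k\in[M]$, together with upper bounds $d_k$ on the pseudodimensions of the $F_{k,h}$.

**Problem 1.** For which families can one guarantee $\mathrm{Reg}(\hat\pi)=\tilde O(\sqrt{d_k/n})$ whenever $\mathcal F_k$ is complete?

Fix a step, drop its index, and let $\mathcal Z=\mathcal X_h\times\mathcal A$. A class $F$ *splits along* $A\subseteq\mathcal Z$ if $f\mathbf 1_A+g\mathbf 1_{A^c}\in F$ for all $f,g\in F$. Such sets are closed under complements and finite intersections.

**Definition 1.** The classes $F_1,\dots,F_M$ are *locally nested* if there are known total orders $\prec_z$ on $[M]$, one for each $z\in\mathcal Z$, with the following property. For all $i\ne j$, both $F_i$ and $F_j$ split along $A_{ij}=\{z:i\prec_zj\}$, and
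$$F_i|_{A_{ij}}\subseteq F_j|_{A_{ij}}.$$
The family $(\mathcal F_k)$ is locally nested if this holds at every step.

For each $k$, fix a partition of $\mathcal Z$ into finitely many nonempty *cells*, such that $F_k$ splits along each cell and each $A_{kj}$ is a union of cells. The partition generated by the sets $A_{kj}$ always works.

A *patch* is a pair $(R,F_k|_R)$, where $R$ is a cell of $F_k$. Thus every class is the product of its patches. Let $K$ be the largest number of distinct patches covering any one point, at any step. Always $K\le M$.

**Example 1 (chains).** A nested sequence is locally nested, with the same order at every point.

**Example 2 (trees).** Give each node $v$ of a finite rooted tree a nonempty region $R_v$ and a class $P_v$ on that region. The root has region $\mathcal Z$. The regions of a node's children partition its region, and $P_v$ is contained in the product of the children's classes. A node may have a single child.

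Each pruning defines the product of the classes at its leaves. Order the prunings at $z$ by the depth of the leaf covering $z$, breaking ties by index. This family is locally nested. Here $K$ is at most the depth plus one, while $M$ can be doubly exponential in the depth. Special cases include adaptive grids with a fixed splitting rule, variable-length memory, and a separate model size for each action.

General locally nested families need not be trees, because regions may merge in a larger class and then be cut differently.

### 3.2 Limitations of Prior Approaches

**Validation at each step.** Ordinary validation can fit one Bellman backup accurately, but its output may leave the complete class. The next regression target then need not be close to any candidate. We need an estimate that is accurate and also *belongs to an unknown class*.

**Sorting by complexity.** ModBE achieves this by never moving past the smallest complete class. Sorting incomparable classes by size does not help, since a function from a smaller class may still lie outside the complete one.

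## 4 Meet-FQI Algorithm

Consider two regions, each with a coarse and a fine model. Let $F_1$ be fine on the left and coarse on the right, and let $F_2$ be the reverse. Suppose the regression target lies in one of them.

If the fine model is much better on the right, we reject $F_1$. If it is much better on the left, we reject $F_2$. If neither is rejected, we cannot tell which class is safe. However, the coarse model then fits well on both sides, so we can use $F_1\cap F_2$. This class was not a candidate and may not be complete, but it is contained in the correct class.

### 4.1 Full Algorithm

For a regression sample $(z_i,y_i)_{i\in[n]}$ and $R\subseteq\mathcal Z$, define
$$\hat L_R(f)=\sum_{i:z_i\in R}(f(z_i)-y_i)^2,\qquad \hat L_R(F)=\min_{f\in F}\hat L_R(f).$$
The *trace* of $F$ on $R$ is the finite set of vectors $(\lfloor nf(z_i)\rfloor)_{i:z_i\in R}$ with $f\in F$. Let $\mathrm{Comp}_R(F)$ be the logarithm of its cardinality. We omit $R$ when $R=\mathcal Z$. Both $\hat L$ and $\mathrm{Comp}$ are additive over products of classes on disjoint regions.

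For $\delta\in(0,1)$, set $\iota=\log(8nKH/\delta)$ and $\lambda=3H^2\iota$.

A *challenge* to $F_k$ is a list of patches $(R_j,P_j)$ with disjoint regions whose union $R$ is a union of cells of $F_k$. It *succeeds* if
$$\sum_j\big(\hat L_{R_j}(P_j)+\lambda\,\mathrm{Comp}_{R_j}(P_j)\big)<\hat L_R(F_k).\tag{1}$$

**Algorithm 1 (Meet-FQI).** Let $\kappa$ be a sufficiently large absolute constant and set $\hat f_{H+1}=0$. For $h=H,\dots,1$:

1. From $D_h$, form $z_i=(x_i,a_i)$ and $y_i=r_i+\hat f_{h+1}(x_i')$.
2. Choose $\tilde k\in\arg\min_k\{\hat L(F_{k,h})+\kappa H^2d_k\iota^3\}$.
3. Let $S$ be the set of *survivors*, the indices against which no challenge succeeds.
4. Let $\hat f_h$ minimize $\hat L$ over $\bigcap_{k\in S\cup\{\tilde k\}}F_{k,h}$.

Return the policy $\hat\pi$ that is greedy for $(\hat f_h)$.

### 4.2 Rate-Optimal Oracle Inequalities

**Theorem 2.** *Let the family be locally nested. With probability at least $1-\delta$, every complete class $\mathcal F_k$ contains $(\hat f_h)_h$ and satisfies*
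$$\mathrm{Reg}(\hat\pi)\le cH^2\sqrt{\frac{\mathcal C(\mu)\,d_k\,\iota^3}{n}}.$$

Up to logarithms, this is the guarantee of FQI run with the best complete class. The number of candidates enters only through $\log K$.

The proof, in Appendix A, has two parts. A class containing the regression target survives, so the iterates never leave a complete class. Also, intersecting *any* class $F$ with all the survivors increases its empirical loss by only $\tilde O(\mathrm{Comp}(F))$.

#### 4.2.1 Robustness

Following Lee et al. (2022), define the global completeness error
$$\xi_k=\max_h\ \sup_{g\in\bigcup_jF_{j,h+1}}\ \inf_{f\in F_{k,h}}\|f-T_hg\|_{\mu_h}^2.$$

**Theorem 3.** *On the same event, whether or not any class is complete,*
$$\mathrm{Reg}(\hat\pi)\le c\min_k\left\{H\sqrt{\mathcal C(\mu)\xi_k}+H^2\sqrt{\frac{\mathcal C(\mu)\,d_k\,\iota^3}{n}}\right\}.$$

**Computational Complexity.** One regression per patch suffices, so each transition enters at most $K$ regressions. Given the patch losses and tolerances, the remaining work takes expected polynomial time for an explicit list of classes. For all prunings of a tree, it is linear in the number of nodes. Appendix A.5 gives the details.

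## 5 Necessity of Local Nestedness

A *linear family* is a list $U_1,\dots,U_M$ of finite-dimensional spaces of real functions on a set $\Omega$, each containing the constants. One can think of $\Omega$ as the set of possible feature vectors.

An *instance* consists of an MDP, a data distribution, and known maps $\psi_h:\mathcal X_h\times\mathcal A\to\Omega$. Its classes are
$$F_{k,h}=\{u\circ\psi_h:\ u\in U_k,\ 0\le u\circ\psi_h\le H-h+1\}.$$

**Definition 2.** Two spaces $U,V$ *cross* if there is no $A\subseteq\Omega$ with $\mathbf 1_AU\subseteq U\cap V$ and $\mathbf 1_{A^c}V\subseteq U\cap V$.

Equivalently, the pair fails Definition 1.

**Theorem 4.** *Fix a linear family.*

1. *If no two spaces cross, every instance is locally nested. Theorems 2 and 3 then hold with $d_k=\dim U_k$.*
2. *If two spaces cross, there is $\gamma>0$, depending only on that pair, with the following property. For every $n$ and every algorithm, there is a finite instance with $H=2$, $|\mathcal A|=2$ and $\mathcal C(\mu)\le4$, in which one of the two classes is complete and $\mathbb E\,\mathrm{Reg}(\hat\pi)\ge\gamma$.*

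Part 2 holds even if the algorithm is improper and knows $\mu$.

**Corollary 1.**

1. *If $\Omega$ is connected and all the functions are continuous, model selection is possible on all instances exactly when the spaces form a chain.*
2. *If $U_k$ consists of the functions constant on the blocks of a finite partition $\phi_k$, it is possible exactly when the partitions are laminar: any two blocks are nested or disjoint.*

*Proof.* A set $A$ as in Definition 2 has $\mathbf 1_A\in U\cap V$. In the first case, this forces $A\in\{\emptyset,\Omega\}$. In the second, the inclusions say that $A$ is a union of blocks of both partitions, that $\phi_2$ refines $\phi_1$ on $A$, and that $\phi_1$ refines $\phi_2$ off $A$. This implies laminarity. Conversely, for laminar partitions, take $A$ to be the union of those blocks of $\phi_1$ that are unions of blocks of $\phi_2$. ∎

Thus one can adapt the resolution of a grid to location. One cannot choose between a grid that is finer horizontally and one that is finer vertically, or even between two thresholds on a line.

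The data in Theorem 4 include unreachable states, as the model permits. For state abstractions, the obstruction does not depend on this. In the next theorem, each state has a known descriptor in $\Omega$. The class $F_{k,h}$ consists of all $[0,H-h+1]$-valued functions of the action and the $\phi_k$-block of that descriptor.

**Theorem 5.** *Let $\phi_1,\phi_2$ be any two finite partitions that are not laminar. Let $m\ge1$, $H=m(m+1)+2$ and $n\le2^m/(3(m+1))$. Consider any algorithm that observes $n$ complete trajectories of the uniformly random policy. There is a finite two-action MDP with $\mathcal C(\mu)\le48H$, in which one of the two classes is complete and $\mathbb E\,\mathrm{Reg}(\hat\pi)\ge1/16$.*

For laminar partitions, Theorem 2 gives polynomial sample complexity from trajectories, by using a separate group of episodes for each step.

## 6 Discussion

For linear classes and state abstractions, local nestedness is exactly the structure that model selection needs under completeness and concentrability. Three questions remain.

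1. For nonlinear classes we prove only sufficiency. What is the exact condition?
2. With trajectory data we prove necessity only for abstractions. Do some crossing linear families become tractable?
3. Our converse is a worst-case statement over data distributions. What is the best rate for a crossing pair under a given distribution?

## Appendix A. Proofs of Theorems 2 and 3

Fix $h$ and condition on $D_{h+1},\dots,D_H$. The pairs $(z_i,y_i)$ are then i.i.d., with $y_i\in[0,H]$ and regression function $f^\circ=T_h\hat f_{h+1}$. We drop $h$ and write $\|\cdot\|$ for the $L_2(\mu_h)$ norm.

The trace vector of $f$ is determined by the $n^2H$ indicators $\mathbf 1\{f(z_i)\ge j/n\}$. Sauer's lemma therefore gives
$$\mathrm{Comp}(F_k)\le d_k\log(n^2H+1)\le2d_k\iota.\tag{2}$$

### A.1 Intersections

For nonempty $J\subseteq[M]$, let $G_J=\bigcap_{k\in J}F_k$. Let $R_k^J$ be the set of points $z$ at which $k$ is the $\prec_z$-first element of $J$. This set is a union of cells of $F_k$.

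**Lemma 2.** $G_J=\prod_{k\in J}F_k|_{R_k^J}$.

*Proof.* The inclusion $\subseteq$ is immediate. For the converse, fix $f_k\in F_k$ and put $g_J=\sum_{k\in J}f_k\mathbf 1_{R_k^J}$. We show $g_J\in G_J$ by induction on $|J|$.

Fix $i\in J$. For $I\subseteq J\setminus\{i\}$, let $B_I$ be the set of points at which the predecessors of $i$ in $J$ are exactly $I$. These sets partition $\mathcal Z$, and $F_i$ splits along each of them. It suffices to show that $g_J|_{B_I}\in F_i|_{B_I}$ for every $I$.

On $B_\emptyset$ we have $g_J=f_i$. For $I\ne\emptyset$ we have $g_J=g_I$ on $B_I$. Take any $j\in I$. By induction $g_I\in F_j$, and $B_I\subseteq A_{ji}$. Hence $g_I|_{B_I}\in F_i|_{B_I}$. ∎

### A.2 The Cost of Intersecting

The next lemma is deterministic. Put $\Lambda=2\log_2(2n)\le3\iota$.

**Lemma 3.** *For every $k_0\in[M]$, whether or not it survives,*
$$\hat L(G_{S\cup\{k_0\}})\le\hat L(F_{k_0})+4\Lambda\lambda\,\mathrm{Comp}(F_{k_0})\le\hat L(F_{k_0})+72H^2d_{k_0}\iota^3.\tag{3}$$

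*Proof.* The second inequality follows from (2). For the first, retain $k_0$ and those survivors that are first in $S\cup\{k_0\}$ at some sample point. By Lemma 2, discarding the others does not change the loss of the intersection. There remain $m\le n$ indices besides $k_0$.

Given an ordering $k_1,\dots,k_m$ of these indices, write
$$J_t=\{k_0,\dots,k_t\},\qquad G_t=G_{J_t},\qquad R_t=R_{k_t}^{J_t}.$$

*Step 1: an ordering with little overlap.* Order the indices uniformly at random. Let $N_i$ count the $t\in[m]$ with $z_i\in R_t$. Each such $t$ is a record minimum of $k_1,\dots,k_m$ for the order $\prec_{z_i}$. The record indicators of a random permutation are independent, with means $1/t$. Thus
$$\mathbb E\,2^{N_i}\le\prod_{t=1}^m(1+1/t)\le n+1.$$
By Markov's inequality, $\sum_i2^{N_i}\le2n(n+1)\le4n^2$ with probability at least $1/2$. Fix such an ordering. Every sample point then lies in at most $\Lambda$ of the sets $R_1,\dots,R_m$.

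*Step 2: each increment is a failed challenge.* For $j\in J_{t-1}$, transitivity gives
$$R_t\cap R_j^{J_{t-1}}=A_{k_tj}\cap R_j^{J_{t-1}},$$
which is a union of cells of $F_j$. By Lemma 2, $G_{t-1}$ splits along $R_t$, its restriction to $R_t$ is a product of patches, and
$$G_t=F_{k_t}|_{R_t}\times G_{t-1}|_{R_t^c}.$$
Those patches form a challenge to $F_{k_t}$. It fails because $k_t\in S$, so
$$\hat L(G_t)-\hat L(G_{t-1})=\hat L_{R_t}(F_{k_t})-\hat L_{R_t}(G_{t-1})\le\lambda\,\mathrm{Comp}_{R_t}(G_{t-1}).\tag{4}$$

*Step 3: summing the complexities.* We claim that
$$\sum_{t=1}^m\mathrm{Comp}_{R_t}(G_{t-1})\le4\Lambda\,\mathrm{Comp}(G_0).\tag{5}$$
We use Shearer's inequality (Chung et al., 1986). Let $Y$ be a finitely supported random vector. If a random set $I$ contains each coordinate with probability at least $q$, then $\mathbb E_I\,\mathrm{Ent}(Y|_I)\ge q\,\mathrm{Ent}(Y)$, where $\mathrm{Ent}$ is Shannon entropy.

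Let $Y_1,\dots,Y_m$ be independent, with $Y_t$ uniform on the trace of $G_{t-1}$ on $R_t$. Fix $Q\subseteq[m]$. Start with a fixed vector in the trace of $G_m$. For $t=m,\dots,1$, overwrite its coordinates in $R_t$ by $Y_t$ if $t\in Q$.

After stage $t$ the vector lies in the trace of $G_{t-1}$, because $G_t\subseteq G_{t-1}$ and $G_{t-1}$ splits along $R_t$. The final vector therefore lies in the trace of $G_0$. For $t\in Q$, it agrees with $Y_t$ on
$$I_t(Q)=\{i:\ z_i\in R_t,\ \ z_i\notin R_s\text{ for all }s\in Q\text{ with }s<t\}.$$
Set $I_t(Q)=\emptyset$ for $t\notin Q$. Independence gives
$$\sum_t\mathrm{Ent}(Y_t|_{I_t(Q)})\le\mathrm{Comp}(G_0).$$

Now include each $t$ in $Q$ independently with probability $1/(2\Lambda)$. By Step 1 and a union bound, each $i$ with $z_i\in R_t$ belongs to $I_t(Q)$ with probability at least $1/(4\Lambda)$. Averaging over $Q$ and applying Shearer's inequality proves (5). Summing (4) completes the proof. ∎

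### A.3 Concentration Inequalities

**Lemma 4.** *With probability at least $1-\delta/(2H)$, every class containing a function equal to $f^\circ$ almost everywhere survives.*

*Proof.* Condition on $z_1,\dots,z_n$. Fix a region $R$ and a vector of predictions $g$. With $\epsilon_i=y_i-f^\circ(z_i)$ and $b_i=g_i-f^\circ(z_i)$,
$$\hat L_R(f^\circ)-\hat L_R(g)=\sum_{i:z_i\in R}(2\epsilon_ib_i-b_i^2).$$
Hoeffding's lemma gives $\mathbb E\exp\{2(\hat L_R(f^\circ)-\hat L_R(g))/H^2\}\le1$.

At most $nK$ patches contain a sample point. Rounding predictions down to multiples of $1/n$ changes any loss by at most $2H$. Apply Markov's inequality and a union bound over these patches and their traces. With the stated probability, each such patch $(R,P)$ satisfies
$$\hat L_R(f^\circ)-\hat L_R(P)\le\tfrac12H^2(\mathrm{Comp}_R(P)+\iota)+2H\le\lambda\,\mathrm{Comp}_R(P).$$
The last step uses $\iota\ge2$ and $\mathrm{Comp}_R(P)\ge\log2$, which holds because $P$ contains $0$ and $1$. For a patch without sample points, the losses and the complexity are zero.

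Summing over the patches of a challenge shows that the left side of (1) is at least $\hat L_R(f^\circ)$. For a class as in the statement, $\hat L_R(f^\circ)\ge\hat L_R(F_k)$ almost surely. ∎

Write $\Delta(f)=\hat L(f)-\hat L(f^\circ)$.

**Lemma 5.** *There is an absolute constant $c_0$ such that, with probability at least $1-\delta/(4H)$, all $k$ and all $f\in F_k$ satisfy*
$$n\|f-f^\circ\|^2\le2\Delta(f)+c_0H^2d_k\iota.$$

*Proof.* We use Theorem 11.4 of Györfi et al. (2002), with $\epsilon=1/2$ and $\beta=1/n$ in their notation. For functions and labels in $[0,1]$ and any $\alpha>0$, it states that
$$\mathbb P\big(\exists f\in F:\ \|f-f^\circ\|^2\ge2\Delta(f)/n+\alpha+1/n\big)\le14\,\mathcal N e^{-\alpha n/2568}.$$
Here $\mathcal N$ is the largest empirical $L_1$ covering number of $F$ on $n$ points at scale $1/(40n)$. After dividing functions and labels by $H$, Sauer's lemma gives $\mathcal N\le(40n^2+1)^{d_k}$ for $F_k$.

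Assign $F_k$ the failure probability $K^{-d_k}\delta/(4H)$. This requires $\alpha\le cd_k\iota/n$. It remains to check that $\sum_kK^{-d_k}\le1$, where a repeated class is counted once, with its smallest $d_k$.

If $F_k$ has $p_k$ cells, then $p_k\le d_k$, since the class contains every assignment of $0$ or $1$ to its cells. Enumerate $\mathcal Z$. Repeatedly take the first uncovered point and choose uniformly among the patches covering it. This process produces exactly the patches of $F_k$ with probability at least $K^{-p_k}$. These events are disjoint for distinct classes, which proves the bound. ∎

### A.4 Completing the Proofs

Choose $k$ and $f\in F_k$ that minimize $\|f-f^\circ\|^2+H^2d_k\iota^3/n$ up to a factor of two. This choice does not depend on $D_h$.

The summands of $\Delta(f)$ are bounded by $H^2$ in absolute value. They have mean $\|f-f^\circ\|^2$ and variance at most $4H^2\|f-f^\circ\|^2$. By Bernstein's inequality, with probability at least $1-\delta/(4H)$,
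$$\Delta(f)\le2n\|f-f^\circ\|^2+cH^2\iota.$$

Assume this event and those of Lemmas 4 and 5, and take $\kappa\ge72+c_0/2$. Since $\hat f\in F_{\tilde k}$, Lemma 5 and then Lemma 3 with $k_0=\tilde k$ give
$$\begin{aligned}
n\|\hat f-f^\circ\|^2&\le2\big(\hat L(F_{\tilde k})+\kappa H^2d_{\tilde k}\iota^3-\hat L(f^\circ)\big)\\
&\le2\big(\Delta(f)+\kappa H^2d_k\iota^3\big).
\end{aligned}$$
The second line uses the definition of $\tilde k$.

Now restore $h$ and take a union bound over the steps. With probability at least $1-\delta$, Lemma 4 applies at every step, and for all $h$,
$$\|\hat f_h-T_h\hat f_{h+1}\|_{\mu_h}^2\le c\min_k\Big\{\inf_{f\in F_{k,h}}\|f-T_h\hat f_{h+1}\|_{\mu_h}^2+\frac{H^2d_k\iota^3}{n}\Big\}.\tag{6}$$

The function $\hat f_{h+1}$ belongs to some candidate, so the infimum in (6) is at most $\xi_k$. Lemma 1 then gives Theorem 3.

Now let $\mathcal F_k$ be complete. If $\hat f_{h+1}\in F_{k,h+1}$, then $T_h\hat f_{h+1}$ equals a member of $F_{k,h}$ almost everywhere. Hence $k$ survives at step $h$, and $\hat f_h\in F_{k,h}$. By backward induction from $\hat f_{H+1}=0$, this holds at every step, and the infimum in (6) is zero for this $k$. Lemma 1 gives Theorem 2. ∎

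### A.5 Implementation

The analysis needs only two facts about $S$: excluded classes lost a challenge, and the final bound in (3) holds for $k_0=\tilde k$.

*Explicit lists.* Start with $S=[M]$. While that bound fails, draw an ordering as in Lemma 3. With probability at least $1/2$, one of the at most $n$ challenges in Step 2 succeeds. Delete the challenged class and repeat. This takes at most $2M$ rounds in expectation.

*All prunings of a tree.* Let $d(P_v)$ bound the pseudodimension of $P_v$, and let $d_k$ be the sum of these bounds over the leaves of pruning $k$. Then $\tilde k$ is found by the usual pruning recursion. We may replace $\mathrm{Comp}_{R_v}(P_v)$ in (1) by its upper bound $2\iota\,d(P_v)$, which preserves Lemma 4. Compute from the bottom up
$$B(v)=\min\Big\{\hat L_{R_v}(P_v)+2\lambda\iota\,d(P_v),\ \sum_{v'\text{ child of }v}B(v')\Big\},$$
omitting the second term at terminal nodes. Say that $v$ *passes* if $\hat L_{R_v}(P_v)\le B(v)$.

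Coarsening cannot reduce the loss, so a pruning survives exactly when all its leaves pass. The required intersection stops each branch at the first node that passes or is a leaf of pruning $\tilde k$. Summing the passing inequalities over these nodes bounds its loss by $\hat L(F_{\tilde k})+2\lambda\iota\,d_{\tilde k}$. This implies the final bound in (3).

## Appendix B. The Structure of Linear Families

**Lemma 6.** *If no two spaces in a linear family cross, every instance is locally nested.*

*Proof.* For spaces $U,V$ in the family, let $\mathcal B(U,V)$ be the Boolean algebra of sets $A$ with $\mathbf 1_AU\subseteq U$ and $\mathbf 1_AV\subseteq V$. It is finite, because its indicators lie in the finite-dimensional space $U$.

Call $A\in\mathcal B(U,V)$ *admissible for* $(U,V)$ if $\mathbf 1_AU\subseteq V$. Admissibility is preserved by unions and by passing to subsets within the algebra. Let $A(U,V)$ be the largest admissible set, and write $U\le_\omega V$ when $\omega\in A(U,V)$. Since $U$ and $V$ do not cross, $A(U,V)\cup A(V,U)=\Omega$. The relation is therefore total.

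To prove transitivity, suppose $U\le_\omega V\le_\omega W$. By totality we may assume $W\le_\omega U$. Put
$$B=A(U,V)\cap A(V,W)\cap A(W,U).$$
Multiplication by the three indicators maps $U$ into $U\cap V$, $V$ into $V\cap W$, and $W$ into $W\cap U$, respectively. Composing these maps cyclically gives $\mathbf 1_BU\subseteq U\cap W$ and $\mathbf 1_BW\subseteq W$. So $B$ is admissible for $(U,W)$. Since $\omega\in B$, we get $U\le_\omega W$.

Break ties by index to obtain total orders $\prec_\omega$. For $i<j$, we have $A_{ij}=A(U_i,U_j)$. Its complement lies in the algebra and inside $A(U_j,U_i)$, so it is admissible for $(U_j,U_i)$. This verifies Definition 1 on $\Omega$.

For an instance, use the order at $\psi_h(x,a)$. Splicing two functions preserves the range bounds, and so does multiplying by an indicator. The splitting and inclusion properties therefore pass to the classes $F_{k,h}$. ∎

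This proves part 1 of Theorem 4. Part 2 starts from the following witness.

**Lemma 7.** *If $U$ and $V$ cross, there are a finite set $E\subseteq\Omega$, a point $\omega_*\notin E$, and functions $u\in U$, $v\in V$ such that:*

1. *restriction to $E$ is injective on $U$ and on $V$;*
2. *$u=v$ on $E$, while $u(\omega_*)>v(\omega_*)$.*

*Proof.* Let $W=U+V$. It suffices to find a finite $E$ such that the functions in $W$ vanishing on $E$ form a line spanned by some $w\notin U\cup V$. The first claim is then immediate. For the second, choose $\omega_*$ and the sign of $w$ so that $w(\omega_*)>0$, and write $w=u-v$.

Choose points $b_1,\dots,b_D$ and a basis $\ell_1,\dots,\ell_D$ of $W$ with $\ell_i(b_j)=\mathbf 1\{i=j\}$. If some $\ell_i\notin U\cup V$, take $E=\{b_j:j\ne i\}$. Otherwise, form a graph on the basis by joining two functions when their supports intersect.

We claim that some path joins a vertex in $U\setminus V$ to one in $V\setminus U$. Suppose not. Let $A$ be the union of the supports in those components that have no vertex in $U\setminus V$. Then $\mathbf 1_AW\subseteq V$ and $\mathbf 1_{A^c}W\subseteq U$. For $f\in U$, we also have $\mathbf 1_Af=f-\mathbf 1_{A^c}f\in U$. Similarly, $\mathbf 1_{A^c}V\subseteq V$. This contradicts crossing.

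Take a shortest such path $\ell_{i_0},\dots,\ell_{i_m}$. Its interior vertices lie in $U\cap V$. For $t\in[m]$, choose a point $\omega_t$ at which both $\ell_{i_{t-1}}$ and $\ell_{i_t}$ are nonzero. Every other function on the path vanishes at $\omega_t$, since otherwise there would be a shortcut. Set
$$E=\{\omega_1,\dots,\omega_m\}\cup\{b_j:j\notin\{i_0,\dots,i_m\}\}.$$
A member of $W$ vanishes on $E$ exactly when it has the form $\sum_{t=0}^ma_t\ell_{i_t}$ with
$$a_{t-1}\ell_{i_{t-1}}(\omega_t)+a_t\ell_{i_t}(\omega_t)=0\qquad(t\in[m]).$$
The solutions form a line, and a nonzero solution has every $a_t\ne0$. Exactly one of its terms lies outside $U$, and exactly one lies outside $V$. It therefore belongs to neither space. ∎

## Appendix C. Lower Bounds

### C.1 Hiding a Bit

We first describe a finite *latent* MDP. Some of its states come in pairs $(o,\mathsf g),(o,\mathsf b)$, with a visible part $o$ and a hidden *type*.

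Given a balanced colouring $\chi:[2N]\to\{\mathsf g,\mathsf b\}$, replace each pair by the states $(o,\ell)$ for $\ell\in[2N]$. The state $(o,\ell)$ behaves like $(o,\chi(\ell))$. Whenever a latent state $(o,\tau)$ is drawn, whether initially, by a transition or from $\mu_h$, its label $\ell$ is drawn afresh and uniformly from $\chi^{-1}(\tau)$.

Features ignore labels, so the state space and the classes do not depend on $\chi$. Completeness and optimal values are inherited from the latent MDP. Under every policy, the label is uniform given the latent state, so occupancy ratios can be computed on latent states.

**Lemma 8.** *Let $\chi$ be uniformly random. Suppose a latent sample is drawn independently of $\chi$ and then receives at most $q$ labels. The observed sample is within total variation $q^2/N$ of its visible part equipped with uniformly random distinct labels.*

*Proof.* Condition on the latent sample. Some two labels coincide with probability at most $q^2/N$. If none coincide, their joint law is invariant under permutations of $[2N]$, and hence is uniform on distinct sequences. ∎

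### C.2 Proof of Theorem 4, Part 2

Take $E,\omega_*,u,v$ from Lemma 7. Applying the same increasing affine map to $u$ and $v$, we may assume that both take values in $[0,1]$ on $E\cup\{\omega_*\}$. Put $\Gamma=u(\omega_*)-v(\omega_*)>0$.

The function $u$ is not constant on $E$, since injectivity would then make $u$ and $v$ the same constant. Choose $\omega_0,\omega_1\in E$ with $u(\omega_0)\ne u(\omega_1)$. Both spaces separate these two points.

**Matching distributions.** For a signed measure $\alpha$, write $\alpha f=\sum_\omega\alpha(\omega)f(\omega)$. By injectivity, there are signed measures $\alpha_1,\alpha_2$ on $E$ with
$$\alpha_1f=f(\omega_*)\quad(f\in U),\qquad\alpha_2f=f(\omega_*)\quad(f\in V).$$
Both have total mass one, since the spaces contain the constants. Let $\sigma$ be uniform on $E$. Choose $\beta\in(0,1)$ so small that $\beta|\alpha_i|\le(1-\beta)\sigma$ for both $i$. Then
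$$\bar\nu=(1-\beta)\sigma+\beta\delta_{\omega_*},\qquad\nu_i=(1-\beta)\sigma+\beta\alpha_i,\qquad\nu_i'=2\bar\nu-\nu_i$$
are probability measures, and $\nu_i\le2\sigma$. The measures $\nu_1,\nu_1',\bar\nu$ agree on $U$. The measures $\nu_2,\nu_2',\bar\nu$ agree on $V$.

**Two worlds.** World $i\in\{1,2\}$ has actions $\{0,1\}$ and is defined as follows.

- Step 1 has one pair of latent states, and the initial state has type $\mathsf g$. Rewards are zero, and $\psi_1(x,a)=\omega_a$.
- Action $1$ leads to the distribution $\nu_i$ from type $\mathsf g$, and to $\nu_i'$ from type $\mathsf b$. Action $0$ leads to $(\nu_1+\nu_2)/2$ from either type.
- Step 2 has states $E\cup\{\omega_*\}$, with $\psi_2(\omega,a)=\omega$. The reward is $u(\omega)$ in world 1 and $v(\omega)$ in world 2.

Let $\mu_1$ be uniform over states and actions, and let $\mu_2$ be uniform on $E\times\{0,1\}$. Every policy's state distribution is at most twice that of the data. Hence $\mathcal C(\mu)\le4$.

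**Completeness.** In world 1, the final reward belongs to the class induced by $U$. The backup of any step-2 function in that class depends only on the first action, because $\nu_1$ and $\nu_1'$ agree on $U$. The step-1 class contains every $[0,2]$-valued function of the action, because $U$ contains the constants and separates $\omega_0$ from $\omega_1$. So this class is complete. The same argument applies to $V$ in world 2.

**Regret.** Since $u=v$ on $E$, in both worlds the expected reward is $\bar\nu u$ under $\nu_1$ and $\bar\nu v$ under $\nu_2$. These differ by $\beta\Gamma$. At the initial state, action $1$ is therefore better by $\beta\Gamma/2$ in world 1, and worse by the same amount in world 2.

The visible data have the same law in both worlds. Indeed, action $1$ leads to $\bar\nu$ after averaging over types, and step-2 rewards are observed only on $E$.

Apply Lemma 8 to the data together with one fresh initial state, at which we run $\hat\pi$. The two worlds' probabilities of taking the wrong action sum to at least $1-2(n+1)^2/N$. For large $N$, one of them is at least $2/5$. Some colouring in that world then has expected regret at least $\gamma=\beta\Gamma/5$. ∎

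### C.3 Proof of Theorem 5

Choose a block from each partition such that the two blocks meet and neither contains the other. Take a descriptor $*$ in their intersection, a descriptor $0$ in the first block only, and a descriptor $1$ in the second only. Both partitions separate $0$ from $1$. The first identifies $*$ with $0$, and the second identifies $*$ with $1$.

**Two worlds.** After the initial step, the latent states are $0,1,\mathsf g,\mathsf b$. The last two share the visible descriptor $*$. In world $w\in\{0,1\}$, the states $0$ and $1$ have *bits* $0$ and $1$, and both $\mathsf g$ and $\mathsf b$ have bit $w$. Put $\eta=1/(4m)$ and $p=\eta/(1-\eta)\le1/3$.

At the single initial state, action $1$ leads to $\mathsf g$, and action $0$ leads to a uniform state in $\{0,1\}$. Then come $m$ phases, each consisting of $m$ holding steps and one exit step, followed by a final step.

- **Holding step in phase $j$.** Action $1$ keeps the latent state and pays $1$. Action $0$ pays $0$ and *resets* the state. A reset leads to $\mathsf g$ with probability $p2^{-j}$, to $\mathsf b$ with probability $(1-p)2^{-j}$, and otherwise to a uniform state in $\{0,1\}$.
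- **Exit step.** Both actions have the same effect. With probability $\eta$, a state with bit $s$ moves to the state $1-s$. Otherwise $0\to0$, $1\to1$, $\mathsf g\to w$ and $\mathsf b\to\mathsf g$.
- **Final step.** The reward is the bit.

All other rewards are zero. The reward and the law of the next bit depend only on the current bit and action. So the class of the partition that identifies $*$ with $w$ is complete in world $w$.

**Concentrability.** Treat the final step as the first step of phase $m+1$. Under any policy, the probability that some reset in phase $j$ produces $*$ is at most $m2^{-j}$. A phase never starts in $\mathsf b$. Phase $j\ge2$ starts in $\mathsf g$ only if such a reset occurred in phase $j-1$. Thus, at each step of every phase $j\ge1$,
$$\mathbb P^\pi(\text{the state is }\mathsf g\text{ or }\mathsf b)\le m2^{-(j-1)}+m2^{-j}=3m2^{-j}.$$

Under the uniform policy, the following lower bounds hold.

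- After a holding step in phase $j$, each of $\mathsf g,\mathsf b$ has probability at least $p2^{-j}/2\ge2^{-j}/(8m)$. Each of $0,1$ has probability at least $1/8$.
- At the start of phase $j\ge2$, the state $\mathsf g$ has probability at least $(1-p)(1-\eta)2^{-j}\ge2^{-j}/2$. Each of $0,1$ has probability at least $3/32$.
- At the start of phase 1, every reachable state has probability at least $1/4$.

State occupancy ratios are therefore at most $24m^2$. Including the action gives $\mathcal C(\mu)\le48m^2\le48H$.

**The first action matters.** From any state after the initial step, never resetting is optimal. To see this, couple any policy with the never-reset policy until its first reset. That reset loses a reward of $1$, and the final reward can improve by at most $1$.

Without resets, the final bit equals the starting bit with probability
$$\tfrac12+\tfrac12(1-2\eta)^m\ge\tfrac34.$$
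Initial action $0$ gives a uniform final bit. So initial action $w$ is better than the other by at least $1/4$.

**The worlds look alike.** The logged actions are independent fair bits. Except with probability $m2^{-m}$, every phase contains a reset. Condition on an action sequence with this property.

Visible transitions at the initial step and at holding steps do not depend on $w$. Neither do exit transitions from $0$ and $1$. If the visible state at an exit is $*$, its type was drawn at the last reset and has affected nothing visible since. Given the visible past, that type is $\mathsf g$ with probability $p$. The next visible state is therefore $1-w$ with probability $\eta$, is $w$ with probability $p(1-\eta)=\eta$, and is $*$ otherwise. This law does not depend on $w$.

Rewards differ between the worlds only when the final visible state is $*$, which has conditional probability at most $2^{-m}$. One visible episode thus has laws within total variation $(m+1)2^{-m}$ in the two worlds.

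By Lemma 8, the laws of the datasets, averaged over colourings, are within total variation
$$n(m+1)2^{-m}+2(nH)^2/N\le1/2$$
for large $N$. In some world, and for some colouring, the algorithm therefore takes the wrong initial action with probability at least $1/4$. Its expected regret is at least $1/16$. ∎
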